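# Probabilistic Automata That Seldom Look at Their Opponent: A Tight Hardness Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penny-matching against a given probabilistic automaton that looks at no more than $k$ of the player's moves in any run. For every $\delta,\epsilon>0$ and every large enough constant $k$, it is $\mathcal{PSPACE}$-hard to tell whether the best advantage over random play is at least $1-\epsilon$ or at most $2^{-(1-\delta)k}$. The coefficient of $k$ in the exponent is optimal unless $\mathcal{PSPACE}=\mathcal{BPP}$. Approximating the optimal payoff within some absolute constant is $\mathcal{PSPACE}$-hard already for $k=1$.

## A Few Reads: A Hardness Result and Its Limit

In this paper we ask how much attention a *Probabilistic Transitions Automaton* (*PTA*) must pay to its opponent in order to be hard to play against. Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [8] show that approximating the optimal penny-matching payoff against a given $n$-state *PTA* within $\Omega(1/\sqrt n)$ is $\mathcal{PSPACE}$-complete. Their automaton simulates an interactive proof. Following an idea of Kilian [13], it bases its verdict on just four bits of the transcript. We determine how large the gap can be made when the automaton looks at only a constant number of the player's moves.

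More formally, let $M=(Q,q_0,\gamma,\tau)$ be a *PTA* with $n=|Q|$ states and rational probabilities. In state $q$ it plays 1 with probability $\gamma(q)$ and 0 otherwise. The player simultaneously plays a bit $a$, and the next state is drawn from $\tau(q,a,\cdot)$. The player knows $M$ and sees its actions but not its states, and is paid 1 when the two actions agree. The *advantage* of a strategy is twice its expected average payoff, minus 1. Equivalently, it is the expected average *score*, where a match scores $+1$ and a mismatch $-1$. Let $ADV_N(M)\in[0,1]$ be the largest advantage attainable in $N$ rounds, with $N$ given in unary.

A state $q$ *reads* if $\tau(q,0,\cdot)\ne\tau(q,1,\cdot)$. We call $M$ a *$k$-read* automaton if every possible run visits reading states at most $k$ times. We call it a *mixture* if only the first transition of a run is probabilistic.

Papadimitriou and Tsitsiklis [15] show that exact finite-horizon planning under partial observation is $\mathcal{PSPACE}$-complete. Lusena, Goldsmith and Mundhenk [14] prove hardness of approximation, with no bound on the number of reads. The closest result to ours is that of Condon, Feigenbaum, Lund and Shor [4], who give Arthur-Merlin games for $\mathcal{PSPACE}$ whose verifier inspects a constant number of bits. Repeating their game yields a gap of $1-\epsilon$ versus $2^{-ck}$ for an unspecified constant $c>0$. The PCPs of Samorodnitsky and Trevisan [16] and of Chan [3] yield $2^{-k+O(\sqrt k)}$ and $O(k)2^{-k}$, but they prove only $\mathcal{NP}$-hardness. We obtain the optimal exponent for $\mathcal{PSPACE}$.

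**Theorem A.1** *For every $\delta>0$ there is a $k_0$ such that for all constants $k\ge k_0$ and $\epsilon>0$, given a $k$-read mixture $M$ and $N=O(n)$, it is $\mathcal{PSPACE}$-hard to distinguish $ADV_N(M)\ge1-\epsilon$ from $ADV_N(M)\le 2^{-(1-\delta)k}$.*

**Theorem A.2** *There is a randomized polynomial-time strategy which, given $k$ and a $k$-read PTA $M$, has advantage at least*
$$\frac{ADV_N(M)}{e(k+1)2^k}-\frac{2}{\sqrt N}.$$
*For each fixed $k$, one can distinguish $ADV_N(M)\ge0.9$ from $ADV_N(M)\le 2^{-k}/(4k+4)$ in randomized polynomial time. For $k=0$, one can approximate $ADV_N(M)$ within any inverse polynomial in randomized polynomial time.*

A verifier that inspects one bit of a proof is easy to optimize against, so one might expect the same of a 1-read automaton. This is not so.

**Theorem A.3** *For every constant $\epsilon>0$, given a 1-read mixture $M$ and $N=O(n)$, it is $\mathcal{PSPACE}$-hard to distinguish $ADV_N(M)\ge\frac14-\epsilon$ from $ADV_N(M)\le\frac{19}{80}+\epsilon$. In particular, approximating the optimal payoff within $1/400$ is $\mathcal{PSPACE}$-hard.*

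Both hardness results come from an Arthur-Merlin game in which nearly every inspected bit of Merlin's halves his chance of cheating.¹ Arthur's moves are public fair coins. The *value* of a game is Merlin's best probability of being accepted.

**Theorem A.4** *Fix an integer $D\ge1$ and $\epsilon>0$, and let $\Gamma=D^{D+1}$. From a quantified Boolean formula $\varphi$ one can construct in polynomial time an Arthur-Merlin game of polynomial length and an explicit distribution on polynomially many tests. One test is drawn after the game to judge it, and the following hold.*

1. *A test inspects $O(1)$ coins, at positions that it specifies. The test and the values of these coins determine at most $k_D$ positions of Merlin's bits, and $\Gamma$ parity checks, each on four of these positions (not necessarily distinct). It accepts if all checks hold. Here $k_1=4$ and $k_D\le(D+4)D^D$.*
2. *The value is at least $1-\epsilon$ if $\varphi$ is true, and at most $2^{-\Gamma}+\epsilon$ if $\varphi$ is false.*

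The difficulty that does not arise for $\mathcal{NP}$ is hindsight. Once Merlin has seen the coins he can write a flawless proof of a false formula, by lying about his earlier messages. To catch him one must compare something written early with something written late, which appears to cost two reads for each factor of 2. Our main idea is to nest $D$ executions of a protocol at different time scales. Merlin must then lie at every scale, and one early bit can be used in $D$ nearly independent checks.

Sections B and C prove Theorem A.4. Section D constructs the automata, and Section E gives the strategy.

¹ Only Merlin's bits are counted, since an automaton spends no reads on its own coins. In [4] the inspected coins are counted as well.

## B One Time Scale: Holding Merlin to His Messages

We first describe a protocol in which a cheating Merlin must be lucky in almost every stage. This approach goes back to [4], and Arnon, Chiesa and Yogev [1] use a related one.

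Let $\varphi$ have size $\ell$, which we may assume is large. The arithmetization of Shamir [17] and Shen [18] gives $m,\Delta=poly(\ell)$ and polynomials $f_0,\dots,f_m$ over $GF(2)$, in $\ell$ variables and of total degree at most $\Delta$, with these properties. The polynomial $f_0$ is the constant truth value of $\varphi$. Over any explicitly given extension field, $f_m$ can be evaluated in polynomial time, and
$$f_{i-1}(z)=\mathrm{Op}_i\big(z,f_i(z^{i,0}),f_i(z^{i,1})\big),$$
where $\mathrm{Op}_i$ and the maps $z\mapsto z^{i,0},z^{i,1}$ are computable in polynomial time.

Fix a small constant $\delta>0$ and let $T=\max(\ell,\lceil m/\delta\rceil)$. Let $\mathbb F=GF(2^b)$, where $b\ge T$ is the least integer of the form $2\cdot3^s$, so that the field is explicit. Fix distinct elements $\omega_{s,0},\omega_{s,1}\in\mathbb F$ for $0\le s<T$.

A *message* consists of $m$ pairs $(C_i,h_i)$. Here $C_i:\mathbb F\to\mathbb F^\ell$ is a curve of degree less than $2T$, and $h_i$ is a univariate polynomial of degree at most $2T\Delta$. A *transcript* is a sequence $g_1,r_1,\dots,g_T,r_T$ of messages $g_t=(C_{t,i},h_{t,i})_{i\le m}$ and field elements $r_t$. For each $t$ and $i\ge1$ it makes the *claim* $f_i(C_{t,i}(r_t))=h_{t,i}(r_t)$, dated $t$. It also makes the claim $f_0(0)=1$, dated 0. The transcript is *valid* if:

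- all its claims about $f_m$ are true; and
- for $1\le i\le m$, every claim $f_{i-1}(z)=y$ dated $s$, and every $t>s$, we have $C_{t,i}(\omega_{s,0})=z^{i,0}$, $C_{t,i}(\omega_{s,1})=z^{i,1}$, and $y=\mathrm{Op}_i(z,h_{t,i}(\omega_{s,0}),h_{t,i}(\omega_{s,1}))$.

If $\varphi$ is true, Merlin obtains a valid transcript by interpolating the curves and setting $h_{t,i}=f_i\circ C_{t,i}$. This *honest* $g_t$ depends only on $r_1,\dots,r_{t-1}$.

Call $r$ *lucky* for a message if, for some $i$, the polynomials $h_i$ and $f_i\circ C_i$ are different but agree at $r$. A message has at most $2mT\Delta$ lucky elements.

If $\varphi$ is false, then *a valid transcript has fewer than $m$ stages $t$ in which $r_t$ is not lucky for $g_t$.* Suppose $t_1<\dots<t_m$ were such stages, and put $t_0=0$. The claim about $f_0$ is false. If the claim about $f_{i-1}$ dated $t_{i-1}$ is false, validity forces $h_{t_i,i}\ne f_i\circ C_{t_i,i}$, so the claim about $f_i$ dated $t_i$ is false too. By induction a claim about $f_m$ is false, a contradiction.

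We next make transcripts locally checkable. Let $E$ be an explicit binary linear code for messages, of constant relative distance $\zeta>0$ [11]. By repetition, make its length $B$ a multiple of $b$. Encode a transcript by writing, for each $t$, the word $E(g_t)$ followed by $\bar r_t$, the $B/b$-fold repetition of $r_t$. A polynomial-size circuit recognizes the encodings of valid transcripts. We apply to it the following theorem on PCPs of proximity [2, 5].

> *For each $\rho>0$ there are a constant $d_0$ and a polynomial-time algorithm that turns a circuit into a list of constraints, each on $d_0$ bits of a string $w$ that begins with the circuit's input. Every accepted input extends to a $w$ satisfying all the constraints. If $w$ satisfies more than half of them, its input part is within relative distance $\rho$ of an accepted input.*

We may assume that each constraint is satisfiable by itself.² Choose a constant $L$ with $(1-\zeta)^L\le\delta^2/5$ and $(3/4)^L\le\delta$, and take $\rho=\delta/(2L)$.

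A *probe* $I$ consists of five independent choices: a uniform stage $t\in[T]$, uniform tuples $J,J'\in[B]^L$, a uniform constraint, and a *tag*. The tag comes from an arbitrary fixed finite distribution and will be used in Section C. The probe has $d=2L+d_0$ *slots*, each pointing to a position of $w$. The $J$-slots point into the part reserved for $E(g_t)$, the $J'$-slots into the part reserved for $\bar r_t$, and the others to the bits of the constraint. An assignment of bits to the slots is *legal* if it satisfies the constraint. We write $w|I$ for the assignment given by $w$.

A *commitment* $\mathrm{com}_t$ is any function from probes of stage $t$ to $\{0,1\}^L$. Given commitments and coins $r_1,\dots,r_T$, an assignment to $I$ *matches* if its $J$-slots hold $\mathrm{com}_t(I)$ and its $J'$-slots hold $(\bar r_t)_{J'}$.

**Lemma B.1** *Let $\varphi$ be false. Let the commitments and coins be random, with each $r_t$ uniform and independent of $\mathrm{com}_t$. With probability $1-o(1)$ as $\ell\to\infty$, every $w$ with $\Pr_I[w|I\text{ is legal}]>1/2$ has $\Pr_I[w|I\text{ matches}]\le3\delta$.*

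**Proof:** Let $\mathcal L_t$ be the set of messages $g$ for which the event $E(g)_J=\mathrm{com}_t(I)$ has probability greater than $\delta$ over probes of stage $t$. Two such events intersect with probability at most $\delta^2/5$. If there were $s=\lceil2/\delta\rceil\le3/\delta$ of them, their union would have probability at least $s\delta-s^2\delta^2/10>1$. Hence $|\mathcal L_t|\le2/\delta$.

The probability that some $r_t$ is within Hamming distance $b/4$ of an element lucky for a member of $\mathcal L_t$ is at most $T\cdot(2/\delta)\cdot2mT\Delta\cdot e^{-b/8}=o(1)$. Assume this does not happen.

A string $w$ as in the statement has its input part $\rho$-close to the encoding of a valid transcript $(g'_t,r'_t)_t$. The two agree on all $J$- and $J'$-slots except with probability $2L\rho=\delta$. Suppose the encoding matches with probability greater than $\delta$ in stage $t$. Then $g'_t\in\mathcal L_t$, and $r'_t$ agrees with $r_t$ in more than $3/4$ of its bits. So $r'_t$ is not lucky for $g'_t$. There are fewer than $m\le\delta T$ such stages, and the other stages contribute at most $\delta$. The total is at most $3\delta$. $\square$

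We now replace $w$ by two provers. Let $K$ be a large constant, and let $v=(I_1,\dots,I_{2K})$ consist of independent probes. Independently choose distinct random coordinates $c_1,\dots,c_K\in[2K]$, uniform slots $s_1,\dots,s_K\in[d]$, and a uniform $i\in\{0,\dots,K-1\}$. Let $p_h$ be the position to which slot $s_h$ of $I_{c_h}$ points, and put
$$u_h=((c_1,p_1),\dots,(c_h,p_h)),\qquad u=u_i,\qquad c=c_{i+1}.$$
We call $I_c$ the *designated* probe. A *labeling* $\sigma$ of $v$ gives a legal assignment $\sigma_h$ to each $I_h$. Let $\pi(\sigma)\in\{0,1\}^i$ list its bits at $(c_1,s_1),\dots,(c_i,s_i)$.

The first part of the next lemma adapts the repetition argument of Feige and Kilian [7], and plays the role of a decodable PCP [6]. The second is a smoothness property in the sense of Khot [12].

**Lemma B.2** *(a) Fix commitments and coins for which the conclusion of Lemma B.1 holds. Let $P$ map each $v$ to a labeling, and let $P'$ map each $u$ to a string. Then*
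$$\Pr[\pi(P(v))=P'(u)\text{ and }P(v)_c\text{ matches}]\le3\delta+(3d+2)/\sqrt K.$$
*(b) For fixed $v$ and labelings $\sigma,\sigma'$, we have $\Pr[\pi(\sigma)=\pi(\sigma')\text{ and }\sigma_c\ne\sigma'_c]\le d/K$.*

**Proof:** (a) Given $u$, the more than $K$ probes at the coordinates outside $u$ remain independent and unconditioned. Let $\mathcal E$ be any event determined by $u$, $v$ and $s_1,\dots,s_i$. For these coordinates $h$, the functions $\Pr[\mathcal E\mid u,I_h]-\Pr[\mathcal E\mid u]$ are the projections of the indicator of $\mathcal E$ onto mutually orthogonal subspaces. Since $c$ is an independent uniform choice among these coordinates, Bessel's inequality gives
$$\mathbb E\Big[\big(\Pr[\mathcal E\mid u,c,I_c]-\Pr[\mathcal E\mid u]\big)^2\,\Big|\,u\Big]\le\Pr[\mathcal E\mid u]/K.\tag{1}$$

Let $a_h$ list the bits of $P(v)$ at $(c_1,s_1),\dots,(c_h,s_h)$, and let $\Phi_h=\mathbb E\sum_a\Pr[a_h=a\mid u_h]^2\in[0,1]$. Fix $i$ for the moment. The variable $u_{i+1}$ is determined by $(u,c,I_c)$ and the independent slot $s_{i+1}$. So (1) and Jensen's inequality give
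$$\mathbb E\sum_a\Pr[a_i=a\mid u_{i+1}]^2\le\Phi_i+1/K.$$
Let $x_{a0}$ and $x_{a1}$ be the probabilities, given $u_{i+1}$, that $a_{i+1}$ equals $a0$ and $a1$. Expanding the square gives $2\,\mathbb E\sum_ax_{a0}x_{a1}\le\Phi_i-\Phi_{i+1}+1/K$. Averaging over $i$, we obtain $\mathbb E\sum_ax_{a0}x_{a1}\le1/K$.

Now let $\mathcal E$ be the event $\pi(P(v))=P'(u)$. For each $(u,c)$ define a string $w$ as follows. Put $a=P'(u)$. The bit of $w$ at position $p$ is 0 or 1 according to which of $x_{a0},x_{a1}$ is larger when $u_{i+1}=(u,(c,p))$, with ties and impossible positions settled arbitrarily.

The probability that $\mathcal E$ holds and $P(v)_c$ differs from $w|I_c$ at slot $s_{i+1}$ is $\mathbb E\min(x_{a0},x_{a1})\le\mathbb E\sqrt{x_{a0}x_{a1}}\le1/\sqrt K$. That slot is uniform and independent of the rest, so
$$\Pr[\mathcal E\text{ and }P(v)_c\ne w|I_c]\le d/\sqrt K.\tag{2}$$

Call $(u,c)$ *bad* if $\Pr_I[w|I\text{ is legal}]\le1/2$. Recall that $I_c$ is independent of $(u,c)$ and that $P(v)_c$ is always legal. By (1) and (2),
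$$\tfrac12\Pr[\mathcal E\text{ and bad}]\le\mathbb E\big[\Pr[\mathcal E\mid u]\cdot\mathbf 1(w|I_c\text{ illegal})\big]\le\Pr[\mathcal E\text{ and }w|I_c\text{ illegal}]+\tfrac1{\sqrt K}\le\tfrac{d+1}{\sqrt K}.$$
If $(u,c)$ is not bad, $w|I_c$ matches with probability at most $3\delta$. Adding this to (2) and to the bound on $\Pr[\mathcal E\text{ and bad}]$ proves (a).

(b) For any choice of coordinates and slots, at most one value of $i$ makes $(c_{i+1},s_{i+1})$ the first listed place where $\sigma$ and $\sigma'$ differ. So this happens with probability at most $1/K$. Given the event in (b), it happens with probability at least $1/d$. $\square$

² Otherwise the circuit accepts nothing, and the list may be replaced by the two constraints $w_1=0$ and $w_1=1$.

## C Many Time Scales: Reusing the Early Bits

**Proof of Theorem A.4:** We first give the outline. The game is a hierarchy of blocks, each running its own copy of the protocol of Section B. A whole block of level $j-1$ fits inside one stage of a block of level $j$. In a block of level 0, Merlin commits to the current messages of all $D$ enclosing blocks. A test picks a tree of blocks, reads one bit at each leaf, and checks that bit again at every ancestor of the leaf. The checks are variants of Håstad's long code test [9]. They share queries as in [16], and we isolate a single check as Håstad and Wigderson do [10].

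More formally, we write Merlin's bits as signs. A *table over* a finite set $Y$ has one bit for each function $x:Y\to\{\pm1\}$. The *long code* of $\sigma\in Y$ is the table $x\mapsto x(\sigma)$.

*Plans.* A plan of level 0 is empty and has one leaf. For $j\ge1$, consider the experiment preceding Lemma B.2, with tags that are random plans of level $j-1$. A plan of level $j$ is obtained by drawing $u$, and then drawing $D$ independent copies of $(v,s_1,\dots,s_i,c)$ conditioned on $u$. Its $l$th *child* is the tag of the designated probe of the $l$th copy. A plan of level $j$ thus defines a $D$-ary tree with $D^j$ leaves. The tags of the other probes serve only to hide $c$.

Let $\Lambda=(\{0,1\}^L)^D$. For a tuple $v$ of level $j$, a *full labeling* consists of a labeling $\sigma$ together with an element of $\Lambda$ for each leaf of the tag of each $I_h$. The $j$th component of that element must equal the $J$-slots of $\sigma_h$. Let $Y_v$ be the set of full labelings. A *context* of level $j$ is a sequence $(J_{j+1},\dots,J_D)$ of tuples in $[B]^L$.

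*The game.* In a block of level 0, Merlin writes a table over $\Lambda$ for each context of level 0. A block of level $j\ge1$ has $T$ stages. Stage $t$ is a block of level $j-1$ followed by $b$ coins, which form $r_t$. After the last stage Merlin writes:

- for each $u$, a table over $\{0,1\}^i$, where $i$ is the length of $u$; and
- for each $v$ and each context of level $j$, a table over $Y_v$.

The game is a single block of level $D$.

*The test.* Draw a plan of level $D$, and place its root in the top block with the empty context. If a child comes from a designated probe with stage $t$ and tuple $J$, place it in the $t$th sub-block of its parent's block, and prepend $J$ to the context. Tags are independent of the other choices. So, given the block and context of a node of level $j$, its plan is distributed as a fresh plan of level $j$.

Each leaf names a table $A$. Choose a uniform $x:\Lambda\to\{\pm1\}$ for that leaf, and read $A(x)$.

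Each node of level $j\ge1$ names a table $U$ for its $u$, and tables $V_1,\dots,V_D$ for its tuples $v_1,\dots,v_D$. Number the leaves under each of its children from 1 to $D^{j-1}$, and do the following with fresh randomness.

1. For each $a\le D^{j-1}$, choose a uniform $x'_a:\{0,1\}^i\to\{\pm1\}$ and read $U(x'_a)$.
2. For each $l\le D$, choose a uniform $y_l:Y_{v_l}\to\{\pm1\}$ and read $V_l(y_l)$.
3. For each pair $(a,l)$, perform the check described next.

Let $A$ and $x$ belong to leaf $a$ under child $l$. Let $\kappa^*=(\bar r_t)_{J'}$ be the actual coins of this block named by the designated probe of $v_l$. For $\sigma\in Y_{v_l}$, let $\lambda(\sigma)\in\Lambda$ be the element it gives to that leaf, and let $\kappa(\sigma)$ be the $J'$-slots of $\sigma_c$.

Choose a uniform $H:\Lambda\times\{0,1\}^L\to\{\pm1\}$ and overwrite $H(\cdot,\kappa^*)$ with $x$. Choose a uniform sign $\xi$. Choose independent signs $\mu(\sigma)$, each equal to $-1$ with probability $\eta$, where $\eta$ is a fixed positive rational not exceeding $\min(\epsilon/\Gamma,1/4)$. Put
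$$z(\sigma)=\xi\,\mu(\sigma)\,y_l(\sigma)\,x'_a(\pi(\sigma))\,H(\lambda(\sigma),\kappa(\sigma)).$$
Read $V_l(z)$ and check that
$$\xi\,V_l(z)\,V_l(y_l)\,U(x'_a)\,A(x)=1.\tag{3}$$

There is one check for each leaf and each of the $D$ levels above it, so there are $\Gamma$ checks, each costing one new read. The leaves cost $D^D$ further reads, step 1 costs $D^D$ in total, and step 2 costs $\sum_{j=1}^DD^{D-j+1}\le2D^D$. Hence $k_D\le(D+4)D^D$, and $k_1=4$.

A plan contains a constant number of probes, and all tables have constant size. So the game and the list of tests have polynomial size and can be computed, with their probabilities, in polynomial time. Each test inspects $O(1)$ coins.

*True formulas.* In every block of positive level Merlin computes the honest messages for that block's coins. He knows $g_t$ throughout stage $t$. In a block of level 0, for the context $(J_1,\dots,J_D)$, he writes the long code of $(E(g^{(j)})_{J_j})_{j\le D}$, where $g^{(j)}$ is the current message of the enclosing block of level $j$.

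At the end of a block he extends its encoded transcript to a string $w$ satisfying all constraints. For each $u$ and $v$ he writes the long code of the labels read off from $w$. He completes each labeling to a full one with the elements of $\Lambda$ that he encoded earlier at the corresponding leaves. The blocks and contexts of those leaves are determined by $v$ and the given context. The left side of (3) is then $\mu(\sigma)$ for the encoded $\sigma$. So the test accepts with probability at least $1-\Gamma\eta\ge1-\epsilon$.

*False formulas.* Fix a deterministic strategy for Merlin. For a set $S$ of checks, let $\chi_S$ be the product of their left sides in (3). The acceptance probability is $2^{-\Gamma}\sum_S\mathbb E\chi_S$. It suffices to show that $|\mathbb E\chi_S|\le\epsilon$ for every nonempty $S$.

Choose a check in $S$ whose level $j$ is as large as possible, say check $(a,l)$ at some node. Write $V=V_l$, $y=y_l$ and $x'=x'_a$. Fix the coins, the plan, and all random choices except $x,x',y$ and this check's own $H,\mu,\xi$. No other check involves two of $x,x',y$. Therefore
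$$\chi_S=F(x)\,F'(x')\,G(y)\,\xi\,V(z),$$
with sign-valued functions defined as follows.

- $F(x)$ is $A(x)$ times the other checks in $S$ that use the same leaf.
- $F'(x')$ is $U(x')$ times the checks $(a,l')$ in $S$ at this node with $l'\ne l$.
- $G(y)$ is $V(y)$ times all the remaining checks in $S$.

By the choice of $j$, the checks in $F$ have levels below $j$. So *$F$ involves only tables and coins inside the $t$th sub-block*, where $t$ is the stage of the designated probe. All of these are fixed before $r_t$ is tossed.

Expand $V(z)=\sum_{\beta\subseteq Y_v}\hat V(\beta)\prod_{\sigma\in\beta}z(\sigma)$, where $v=v_l$. Given $\beta$, let $\alpha'$ be the set of values that $\pi$ takes an odd number of times on $\beta$. Let $\alpha$ be the set of $\lambda$ such that $(\lambda(\sigma),\kappa(\sigma))=(\lambda,\kappa^*)$ for an odd number of $\sigma\in\beta$. Call $\beta$ *admissible* if $|\beta|$ is odd and each pair $(\lambda,\kappa)$ with $\kappa\ne\kappa^*$ is taken an even number of times on $\beta$. In that case $|\alpha|$ is odd.

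Averaging over $\xi$ and $H$ removes the inadmissible terms, and the conditional expectation of $\chi_S$ is
$$\sum_{\beta\text{ admissible}}(1-2\eta)^{|\beta|}\,\hat V(\beta)\hat G(\beta)\hat F(\alpha)\hat F'(\alpha').$$
We apply Cauchy-Schwarz with $\sum_\beta\hat G(\beta)^2=1$, and then average over all that was fixed. This gives
$$(\mathbb E\chi_S)^2\le\mathbb E\sum_{\beta\text{ admissible}}(1-2\eta)^{2|\beta|}\,\hat V(\beta)^2\hat F(\alpha)^2\hat F'(\alpha')^2.\tag{4}$$

We bound the right side for each fixed block and context of the node. Let $W$ be a large constant. The sets with $|\beta|>W$ contribute at most $(1-2\eta)^{2W}$.

Say that $\beta$ has a *clash* if it contains $\sigma,\sigma'$ with $\pi(\sigma)=\pi(\sigma')$ whose slot assignments $\sigma_c,\sigma'_c$ differ. The table $V$ is determined by the coins and $v$. So by Lemma B.2(b), the sets of size at most $W$ with a clash contribute at most $W^2d/K$.

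Consider any remaining admissible $\beta$. Since $|\alpha|$ is odd, some $\theta\in\{0,1\}^L$ is the $j$th component of an odd number of members of $\alpha$. By the definition of a full labeling, an odd number of $\sigma\in\beta$ have $\theta$ in the $J$-slots and $\kappa^*$ in the $J'$-slots of $\sigma_c$. There is no clash, so these $\sigma$ form a union of fibers of $\pi$ on $\beta$. One of these fibers has odd size. We conclude:

> $(*)$ There are $\sigma\in\beta$ and $\lambda\in\alpha$ such that $\pi(\sigma)\in\alpha'$, the $J$-slots of $\sigma_c$ hold $\lambda_j$, and its $J'$-slots hold $\kappa^*$.

We now define randomized provers and commitments for the node's block. To *decode* a sign-valued function is to pick a set with probability equal to its squared Fourier coefficient, and return a uniform member of it (or a default if it is empty).

- $P(v)$ decodes $V$ and discards the elements of $\Lambda$.
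- $P'(u)$ samples the other $D-1$ copies conditioned on $u$, and the random choices that enter $F'$. It then decodes $F'$.
- $\mathrm{com}_t(I)$ takes the tag of $I$ as the child's plan and samples the random choices that enter $F$. It decodes $F$ and returns the $j$th component.

The three use independent random seeds. Given the coins, $u$ and the $l$th copy, the functions $F$ and $F'$ of the test are independent and have the distributions sampled here. Since $|\alpha|,|\alpha'|\le|\beta|\le W$, statement $(*)$ shows that the event in Lemma B.2(a) has probability at least $W^{-3}$ times the remaining contribution to (4).

On the other hand, once the seeds are fixed, $\mathrm{com}_t$ is determined by the coins preceding $r_t$. So Lemmas B.1 and B.2(a) apply, and altogether
$$(\mathbb E\chi_S)^2\le(1-2\eta)^{2W}+\frac{W^2d}{K}+W^3\Big(3\delta+\frac{3d+2}{\sqrt K}+o(1)\Big).$$
Choose $W$, then $\delta$ (which fixes $d$), and then $K$, so that this is at most $\epsilon^2$ for large $\ell$. $\square$

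## D From Games to Automata

Given a game with tests as in Theorem A.4, a *scenario* is a test together with values for the coins it inspects. A random scenario is a random test with uniform values. There are polynomially many scenarios, and each determines the relevant positions of Merlin's bits and the checks on them.

An automaton *hosts* the game as follows. In round 1 it plays a fair coin and secretly draws a scenario. It then spends one round on each bit of the game, keeping the scenario and the position in its state. At a coin fixed by the scenario it plays the fixed value, and at every other position it plays a fair coin. Its actions at Arthur's positions serve as the coins, and the player's actions at Merlin's positions serve as Merlin's bits.

Throughout these rounds the automaton's actions are uniform and independent of the test. The player therefore has expected score 0 in them. Its strategies in these rounds are exactly Merlin's strategies, with some extra randomness that cannot raise the value.

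**Proof of Theorem A.1:** Choose $D$ with $(\Gamma-1)/k_D>1-\delta$, and let $s=\lfloor k/k_D\rfloor$. Apply Theorem A.4 with error $\min(2^{-\Gamma},\epsilon/(2s))$. Play $s$ copies of the game in sequence, judge them by independent tests, and accept if all accept. Let $p$ be the value of this game and $m_0$ its length.

If $\varphi$ is true, then $p\ge1-\epsilon/2$. If $\varphi$ is false, each copy is accepted with probability at most $2^{-(\Gamma-1)}$, conditioned on the earlier transcripts and tests. Then $p\le2^{-(\Gamma-1)s}\le2^{-(1-\delta)k}$ for all $k$ beyond some $k_0(\delta)$.

The automaton hosts this game and stores the player's actions at the at most $k$ positions named by the scenario. It ignores all other actions. If the checks hold, it enters an absorbing state *Accept* with $\gamma=1$. Otherwise it enters an absorbing state *Reject* with $\gamma=1/2$. This is a $k$-read mixture of polynomial size. Always playing 1 is optimal once the game is over, so
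$$ADV_N(M)=p\,\big(1-(m_0+1)/N\big).$$
Take $N=\lceil2(m_0+1)/\epsilon\rceil$. $\square$

With a single read the automaton cannot evaluate a check. Instead we let it spend the read either early or late, and pay the player for guessing which. The guess will be easier when the check holds.

**Proof of Theorem A.3:** Use Theorem A.4 with $D=1$. A scenario names four positions and a sign $\xi$. If $a\in\{\pm1\}^4$ lists Merlin's bits at these positions, the check is $a_1a_2a_3a_4=\xi$. The value $p$ is at least $1-\epsilon$ or at most $1/2+\epsilon$.

Let $N_1$ be chosen below. Along with the scenario, the first transition draws, uniformly and independently:

- a *mode*, early or late;
- an index $i\in[4]$ and a time $t^*\in[N_1]$;
- one of the eight vectors $y\in\{\pm1\}^4$ whose product is $-\xi$.

The automaton then goes through four phases.

1. It hosts the game. In early mode it reads $a_i$, and in late mode it reads nothing.
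2. Using a fixed number of rounds, it spells out the scenario and a vector $y'$. In late mode $y'=y$. In early mode $y'$ is whichever of $\pm y$ has $i$th coordinate $a_i$.
3. It plays 1 for $N_1$ rounds. In late mode it reads the player's action in round $t^*$ of this phase.
4. If the mode is late and the action read was 0, it enters *Accept*. Otherwise it enters *Reject*. This phase lasts $4N_1$ rounds.

This is a 1-read mixture. Fix a deterministic strategy for the first two phases, and let $h$ be the player's view at the end of them. It determines $a$ and $y'$. Let $\nu(h)$ be its probability in late mode.

The scenario and the transcript of the game have the same joint distribution in both modes. In early mode, given $i$, the vector $y'$ is uniform on the four vectors with product $-\xi$ and $y'_i=a_i$. Its density relative to late mode is thus $1+y'_ia_i$. Averaging over $i$, the probability of $h$ in early mode is $\nu(h)(1+\langle y',a\rangle/4)$.

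In phase 4 it is optimal always to play 1. In phase 3 the player learns nothing, and always playing 1 gives a total expected score of $N_1$ for the last two phases. Changing one action of phase 3 to 0 loses 2 in either mode. In late mode it also raises the probability of *Accept* by $1/N_1$, which gains 4. The net effect of the change on view $h$ is
$$4\cdot\frac{\nu(h)}2-2\cdot\frac{\nu(h)}2\Big(2+\frac{\langle y',a\rangle}4\Big)=-\nu(h)\frac{\langle y',a\rangle}4.$$
These effects add up over rounds. The best expected score for the last two phases is therefore
$$N_1\Big(1+\mathbb E_\nu\max\big(0,-\langle y',a\rangle/4\big)\Big).$$

If $a$ passes the check, it differs from $y'$ in one or three places with equal probability under $\nu$, and the maximum has mean $1/4$. If $a$ fails, the maximum is 1 when $y'=-a$ and 0 otherwise, so it has mean $1/8$. Optimizing over the play in phase 1 gives the score $N_1(9+p)/8$.

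Let $m_1$ be the total length of the first two phases, which does not depend on $N_1$. With $N=m_1+5N_1$,
$$ADV_N(M)=\frac{9+p}{40}\pm O(m_1/N_1).$$
Taking $N_1$ to be a large constant multiple of $m_1$ gives the stated gap. It corresponds to payoffs $5/8-\epsilon/2$ and $99/160+\epsilon/2$, which differ by more than $2/400$ for small $\epsilon$. $\square$

## E The Limit: An Efficient Strategy

**Proof of Theorem A.2:** Write actions as signs, and let $o_1,\dots,o_N$ be the automaton's actions. Let $\mathcal D_0$ be their distribution against uniformly random play, and put
$$m_t=\mathbb E_{\mathcal D_0}[o_t\mid o_1,\dots,o_{t-1}],\qquad Z=\mathbb E_{\mathcal D_0}\frac1N\sum_t|m_t|.$$
The number $m_t$ can be computed in polynomial time by maintaining the conditional distribution of the state.

Consider a strategy whose action in round $t$ is drawn afresh, with a mean $\bar a_t\in[-\theta,\theta]$ that depends only on $o_1,\dots,o_{t-1}$. Let $\mathcal D$ be the resulting distribution of the automaton's actions, and $m'_t$ its conditional means. The strategy has advantage $\mathbb E_{\mathcal D}\frac1N\sum_t\bar a_tm'_t$.

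Write the probability of a sequence of actions as a sum over paths of states. Compared with random play, a transition out of a reading state is multiplied by a factor in $[1-\theta,1+\theta]$, and all other factors are unchanged. Hence
$$(1-\theta)^k\,\mathcal D_0\le\mathcal D\le(1+\theta)^k\,\mathcal D_0.\tag{5}$$
The relative entropy of $\mathcal D$ with respect to $\mathcal D_0$ is therefore at most $k\theta$. The chain rule, Pinsker's inequality and Cauchy-Schwarz give
$$\mathbb E_{\mathcal D}\frac1N\sum_t|m'_t-m_t|\le\sqrt{2k\theta/N}.\tag{6}$$

Some optimal strategy is deterministic, and so has this form with $\theta=1$. By (5) and (6),
$$ADV_N(M)\le2^kZ+\sqrt{2k/N}.$$
Our strategy takes $\theta=1/(k+1)$ and $\bar a_t=\theta\,\mathrm{sign}(m_t)$. Since $(1-\theta)^k\ge1/e$ and $k\theta\le1$, its advantage is at least
$$\frac1{k+1}\Big(\frac Ze-\sqrt{\frac2N}\Big)\ge\frac{ADV_N(M)}{e(k+1)2^k}-\frac2{\sqrt N}.$$

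For the second assertion, note that $0.9/e>1/4$. If $N$ exceeds a constant depending on $k$, the advantage of our strategy separates the two cases by a constant, and we estimate it by simulation. For smaller $N$ we try all deterministic strategies. Finally, for $k=0$ the player has no influence on the automaton, so $ADV_N(M)=Z$, which can be estimated by sampling. $\square$

We have not determined the lower-order term in the exponent. In particular, we do not know whether Chan's bound $O(k)2^{-k}$ for $\mathcal{NP}$ can be attained for $\mathcal{PSPACE}$.
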